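# Optimal Liquidity Trading as a Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader must acquire a given position in finitely many periods. He faces linear, time-dependent price impact and independent shocks, and he cares about the mean and variance of what he pays. Huberman and Stanzl (2005) found his unique time-consistent strategy under a positivity condition on a backward recursion. We give a short proof of their theorem under the same condition. Once the unfilled order is marked to market, the cost of any fixed schedule splits into independent terms, and the objective becomes a constant plus a sum of squares. Existence, uniqueness, the cost formula and the dynamic program all follow from one calculation. An example shows that, for a risk-averse trader, time consistency cannot in general be strengthened to optimality among all adaptive strategies.

## 1. Introduction

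Why should dynamic programming find the right orders for a trader whose objective contains a variance? A shock to today's price moves later prices as well. The payments made in different periods are therefore correlated, and their variances do not add up. Nevertheless, Theorem 1 of Huberman and Stanzl (2005) shows that, with linear price impact, independent shocks and a positivity condition, a Bellman equation yields the unique time-consistent strategy.

We prove that theorem by changing the bookkeeping. In each period the trader is charged his payment plus the change in a valuation of the shares he has yet to buy. The price level cancels from this charge. Along a fixed schedule, the charges of different periods depend on different shocks, so their variances do add up. Each trading decision then contributes one perfect square to the objective, and the time-consistent strategy is the one that makes every square vanish.

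The original proof first solves the dynamic program, with the lagged position as an extra state variable. A second induction connects the program to the trader's objective, through a variance identity whose verification is omitted. Here one calculation does both jobs. It covers arbitrary real price-impact slopes satisfying the positivity condition, every updating weight, and all shock distributions with mean zero and finite variance. Uniqueness holds among all history-dependent strategies.

Section 2 sets out the model and the meaning of time consistency. Section 3 states the theorem, explains the proof, and examines a trader who can commit. Section 4 reviews earlier work and credits the devices we borrow, and Section 5 closes the paper. The Appendix contains the proofs.

## 2. The Trader's Problem

A trader has to buy $Q$ shares in periods $1,\dots,N$, with negative quantities standing for sales. His order in period $n$ is $q_n$, and $Q_n$ is the amount outstanding before that order. Thus $Q_1=Q$, $Q_{n+1}=Q_n-q_n$ and $Q_{N+1}=0$. Starting from $\hat p_0=p_0$, the quote $\hat p_n$ and the transaction price $p_n$ obey

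$$
\hat p_n=\alpha\hat p_{n-1}+(1-\alpha)p_{n-1}+\varepsilon_n,
\qquad
p_n=\hat p_n+\lambda_n(q_n+\eta_n).
\tag{1}
$$

Here $\alpha\in[0,1]$ is the updating weight and the $\lambda_n$ are real numbers. The news shocks $\varepsilon_n$ and the other traders' orders $\eta_n$ are all mutually independent, with mean zero and finite variances $\sigma_\varepsilon^2$ and $\sigma_\eta^2$.

A *history* at date $n$ lists $q_k$ and $\eta_k$ for $k<n$, and $\varepsilon_k$ for $k\le n$. It determines $\hat p_n$ and $Q_n$. A *strategy* measurably assigns an order to every history, subject to $q_N=Q_N$. The remaining expenditure at date $n$ is $C_n=\sum_{k=n}^Np_kq_k$.

Given a risk-aversion coefficient $R\ge0$, the trader evaluates a random cost $X$ by

$$
J[X]=\mathbb E[X]+\frac R2\operatorname{Var}[X].
\tag{2}
$$

We write $J_n$, $\mathbb E_n$ and $\operatorname{Var}_n$ when the date-$n$ history is held fixed and only the remaining shocks are random. The functional $J$ leaves constants unchanged and is additive over independent summands, and so is each $J_n$.

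DEFINITION. A strategy is a *time-consistent solution* if, at every date $n<N$ and every history, its order minimizes $J_n[C_n]$ given that the later orders follow the strategy.

The associated dynamic program defines functions $L_n$ of the history by

$$
L_N=J_N[p_NQ_N],
\qquad
L_n=\inf_{q_n\in\mathbb R}J_n[p_nq_n+L_{n+1}]\quad(n<N).
\tag{3}
$$

REMARK 1. The definition is the consistent planning of Strotz (1955). Huberman and Stanzl do not define time consistency separately, but this is the notion their proof uses: it fixes the solution for the periods after $n$ and then optimizes $q_n$. Their problem is written as a time-zero infimum over all adaptive strategies, so one might also read the theorem as saying that this infimum is attained by the time-consistent solution. Section 3.2 shows that this reading is false in general.

## 3. Time-consistent Trade Execution

We begin with the theorem. Put $Q_0=\lambda_0=\eta_0=0$ and $\tilde p_{n-1}=p_{n-1}+\varepsilon_n$, and abbreviate

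$$
a_n=\lambda_n\Big(1+\frac R2\lambda_n\sigma_\eta^2\Big),
\qquad
b_n=\lambda_n\big(1+\alpha+R\alpha\lambda_n\sigma_\eta^2\big).
\tag{4}
$$

THEOREM 1 (Huberman and Stanzl, 2005). *Let $\mu_N=\alpha\lambda_{N-1}+a_N$ and, for $n=N-1,\dots,1$, let*

$$
d_n=2\mu_{n+1}+R\big(\alpha^2\lambda_n^2\sigma_\eta^2+\sigma_\varepsilon^2\big),
\qquad
\mu_n=\alpha\lambda_{n-1}+a_n-\frac{b_n^2}{2d_n}.
\tag{5}
$$

*Suppose that $d_n>0$ for $1\le n\le N-1$. Then there is exactly one time-consistent solution, namely*

$$
q_n=\theta_nQ_n,
\qquad
\theta_n=1-\frac{b_n}{d_n}\quad(n<N),
\qquad
\theta_N=1.
\tag{6}
$$

*These orders are also the unique minimizers in the dynamic program (3). At every date $n$ and every history, the solution has cost*

$$
J_n[C_n]=L_n=\big[\tilde p_{n-1}-\alpha\lambda_{n-1}(Q_{n-1}+\eta_{n-1})\big]Q_n+\mu_nQ_n^2.
\tag{7}
$$

Formulas (4)–(7) are Equations (7)–(10) of the original paper in abbreviated form. The hypothesis is the original one, with the index shifted by one.

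### 3.1. THE SUM OF SQUARES

The lagged variables in (7) disappear when the cost is expressed through the current quote. The right-hand side becomes

$$
V_n=\hat p_nQ_n+m_nQ_n^2,
\qquad
m_n=\mu_n-\alpha\lambda_{n-1}.
\tag{8}
$$

This is the market value of the unfilled order plus a quadratic premium.

Charge the trader $p_nq_n+V_{n+1}-V_n$ in period $n$, where $V_{N+1}=0$. Since $q_n+Q_{n+1}=Q_n$, the quote $\hat p_n$ drops out of the charge. The Appendix deduces that, whenever the remaining orders are all determined at date $n$,

$$
J_n[C_n]=V_n+\frac12\sum_{k=n}^{N-1}d_k\,(q_k-\theta_kQ_k)^2.
\tag{9}
$$

Although (9) concerns only fixed schedules, it settles time consistency among all strategies. The reason is that rule (6) does not react to prices. A trader who will follow it from tomorrow onward fixes his entire schedule by choosing today's order.

### 3.2. TRADING WITH COMMITMENT

The same calculation also applies to a trader who commits to a strategy at time zero, before any shock is realized. Nothing in this subsection is needed for Theorem 1.

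PROPOSITION 1. *Suppose that $d_n>0$ for $1\le n\le N-1$.*

*(i) Rule (6) gives the unique minimizer of $J[C_1]$ among deterministic schedules. The minimum is $p_0Q+(\mu_1+\frac R2\sigma_\varepsilon^2)Q^2$.*

*(ii) If $R=0$, rule (6) minimizes $J[C_1]$ among all strategies with square-integrable orders, and the minimizing orders are almost surely unique.*

When $R>0$, commitment to an adaptive strategy can do better, as Almgren and Lorenz (2006) found in a related model. The following example exhibits their effect under (1).

Take $N=3$, $Q=15/4$, $R=2$, $\alpha=0$, and $\lambda_n=1$, $\eta_n=0$ for $n=1,2,3$. Let each $\varepsilon_n$ be $\pm1$ with equal probability. Then $d_2=4$, $\mu_2=7/8$ and $d_1=15/4$, so the time-consistent orders are $(11/4,\,3/4,\,1/4)$. Write $C_1=p_1Q+X$. For these orders,

$$
X=\frac{13}{16}+\varepsilon_2+\frac{\varepsilon_3}{4},
\qquad
J[X]=\frac{13}{16}+\frac{17}{16}=\frac{120}{64}.
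$$

Now keep $q_1$, but choose $(q_2,q_3)=(1,0)$ if $\varepsilon_2=-1$ and $(1/2,1/2)$ if $\varepsilon_2=1$. Then $X=0$ in the first case and $X=7/4+\varepsilon_3/2$ in the second, so

$$
J[X]=\frac78+\frac{57}{64}=\frac{113}{64}.
$$

Under both strategies $p_1$ is the same function of $\varepsilon_1$, and $X$ is independent of $\varepsilon_1$. The adaptive strategy therefore lowers both $J[C_1]$ and $J_1[C_1]$ by $7/64$. It is not time-consistent, because at date 2 the trader would prefer $q_2=3/4$ whatever the news.

## 4. Extant Literature

The theorem and its formulas belong to Huberman and Stanzl (2005), who build on the risk-neutral dynamic program of Bertsimas and Lo (1998). Theirs is the only earlier proof of the theorem in this generality that we know. Our one quadratic calculation corresponds to their Equation (32), after the change of variables (8).

The main saving concerns their Equation (33), which asserts that $J_n[C_n]=J_n[p_nq_n+L_{n+1}]$ when later orders follow the solution. The law of total variance gives only

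$$
J_n[C_n]=\mathbb E_n[p_nq_n+L_{n+1}]
+\frac R2\operatorname{Var}_n\Big[p_nq_n+L_{n+1}-\frac R2\operatorname{Var}_{n+1}[C_{n+1}]\Big].
$$

To finish along this route, one needs a further argument about the continuation variance, which the formula for $L_{n+1}$ does not supply. Our proof uses neither the continuation variance nor the law of total variance. Their identity comes out as a by-product.

Moazeni (2011) gives a necessary and sufficient condition, as well as an easier sufficient one, for the Bellman equation to extend to mean-variance liquidity trading under general price dynamics. (We rely on the published abstract for this description.) Basak and Chabakauri (2010) and Björk and Murgoci (2014) treat time-consistent mean-variance problems by carrying a conditional expectation alongside the value function. Our argument needs no general criterion and no second unknown function.

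Gu and Steffensen (2015) apply the two-function method to execution in continuous time. In their basic model they observe that the time-consistent strategy ignores prices and coincides with the best deterministic one, which is the analogue of Proposition 1(i). Lin, Chen and Peña (2015) obtain a deterministic, time-consistent strategy under a dynamic coherent risk measure. Palmari, Lillo and Eisler (2024) reduce a risk-neutral problem with time-dependent impact to a static one, in the spirit of Proposition 1(ii). The gains from adaptive commitment are studied further by Lorenz and Almgren (2011).

Both devices in our proof are classical. Rewriting execution costs in terms of the outstanding position, so that a fixed schedule has independent risks, is the method of Almgren and Chriss (2000). Telescoping a quadratic value function to obtain a sum of squares is standard in linear-quadratic control; see Åström (1970, Chapter 8). Our contribution is to combine them into a complete proof of Theorem 1, including uniqueness among history-dependent strategies.

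## 5. Concluding Remarks

In this model, the correlation between payments along a fixed schedule can be removed by bookkeeping. It suffices to charge each shock, when it occurs, to all the shares whose price it affects. The recursion (5) then says that each period's risk-adjusted charge is a multiple of a square, and the hypothesis $d_n>0$ says that each multiple is positive.

The argument relies on the later orders being unaffected by later shocks. With stochastic liquidity or autocorrelated noise trades this generally fails, and the charges need no longer be independent.

## Appendix

*Proof of Theorem 1.* By (1), and by our conventions when $n=1$,

$$
\hat p_n=\tilde p_{n-1}-\alpha\lambda_{n-1}(Q_{n-1}-Q_n+\eta_{n-1}).
$$

Hence $V_n$ in (8) equals the right-hand side of (7). Put $V_{N+1}=0$ and $D_n=p_nq_n+V_{n+1}-V_n$, so that

$$
C_n=V_n+D_n+\dots+D_N.
\tag{10}
$$

*One period.* Let $n<N$, and write $x=Q_n$, $y=Q_{n+1}$ and $u=\lambda_n(x-y+\eta_n)$. By (1), $p_n=\hat p_n+u$ and $\hat p_{n+1}=\hat p_n+(1-\alpha)u+\varepsilon_{n+1}$. The quote therefore cancels from $D_n$, leaving

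$$
D_n=\lambda_n(x-y+\eta_n)(x-\alpha y)+\varepsilon_{n+1}y+m_{n+1}y^2-m_nx^2.
\tag{11}
$$

For given numbers $x$ and $y$,

$$
\begin{aligned}
J[D_n]&=\lambda_n(x-y)(x-\alpha y)+m_{n+1}y^2-m_nx^2
+\frac R2\big[\lambda_n^2\sigma_\eta^2(x-\alpha y)^2+\sigma_\varepsilon^2y^2\big]\\
&=(a_n-m_n)x^2-b_nxy+\frac{d_n}2y^2\\
&=\frac{d_n}2\Big(\frac{b_n}{d_n}x-y\Big)^2
=\frac{d_n}2(q_n-\theta_nQ_n)^2,
\end{aligned}
\tag{12}
$$

because $a_n-m_n=b_n^2/(2d_n)$ by (5). In the last period, $D_N=\lambda_N(Q_N+\eta_N)Q_N-a_NQ_N^2$, so $J[D_N]=0$ for any given $Q_N$.

*A fixed schedule.* Fix a date-$n$ history and numbers $q_n,\dots,q_N$ with sum $Q_n$. Then $V_n$ is a constant, $D_k$ depends only on $(\eta_k,\varepsilon_{k+1})$ for $n\le k<N$, and $D_N$ depends only on $\eta_N$. The terms of (10) are thus independent, and adding their values under $J_n$ gives (9).

*Conclusion.* Suppose that (6) is followed after date $n<N$. At any date-$n$ history, a choice of $q_n$ fixes all later orders, since $Q_{k+1}=(1-\theta_k)Q_k$ for $k>n$. So (9) applies and reduces to

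$$
J_n[C_n]=V_n+\frac{d_n}2(q_n-\theta_nQ_n)^2.
\tag{13}
$$

As $d_n>0$, the unique minimizer is $\theta_nQ_n$. Hence (6) is time-consistent, and by (9) its cost is $V_n$ at every date. Any other strategy has a last date $n<N$ at which it departs from (6) at some history. By (13), its order at that history is not a minimizer, so it is not time-consistent.

Finally, $J_n[p_nq_n+V_{n+1}]=V_n+J_n[D_n]$. This equals $V_N$ for $n=N$, and by (12) it equals the right-hand side of (13) for $n<N$. Thus the $V_n$ satisfy the recursion (3) that defines the $L_n$, with unique minimizers (6), and $L_n=V_n$. □

*Proof of Proposition 1.* Use (10) with $n=1$ and $V_1=(p_0+\varepsilon_1)Q+\mu_1Q^2$.

(i) For a deterministic schedule, $V_1,D_1,\dots,D_N$ are independent. Hence

$$
J[C_1]=p_0Q+\Big(\mu_1+\frac R2\sigma_\varepsilon^2\Big)Q^2+\frac12\sum_{k<N}d_k(q_k-\theta_kQ_k)^2.
$$

The sum vanishes exactly for the schedule (6).

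(ii) With square-integrable orders, each $D_k$ is a sum of products of two square-integrable variables and is therefore integrable. The date-$k$ history determines $Q_k$ and, given the strategy, $Q_{k+1}$. For $R=0$, the one-period calculation thus gives $\mathbb E_k[D_k]=\frac12d_k(q_k-\theta_kQ_k)^2$ for $k<N$, and $\mathbb E_N[D_N]=0$. Consequently,

$$
\mathbb E[C_1]=p_0Q+\mu_1Q^2+\frac12\sum_{k<N}d_k\,\mathbb E\big[(q_k-\theta_kQ_k)^2\big].
$$

The sum vanishes exactly when (6) holds almost surely. □
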